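\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}\,}

\title{Jackson network with unreliable servers:\\ a direct proof of the strong approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bashtova and Lenena on Jackson networks with regenerative input and unreliable servers. Suppose that the regeneration periods, the input over a period, the service times and the working and repair periods have finite moments of order $p>2$. Then the vector of queue lengths can be approximated almost surely by a reflected Brownian motion with error $o(t^{1/p'})$, for any positive $p'\le p$ with $p'<4$. The only approximation theorem we quote is the classical one for sums of i.i.d.\ random vectors.
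\end{abstract}

\section{Introduction}

Jackson networks and their non-Markovian versions are the standard model of a system in which jobs travel between service stations. Their queue lengths can seldom be computed exactly, so one looks for a diffusion process which stays close to them.

Harrison and Reiman \cite{HR} constructed reflected Brownian motion in an orthant, and Reiman \cite{Re} obtained it as the heavy traffic limit of open networks. Chen and Whitt \cite{CW} extended this limit theorem to servers with interruptions. Almost sure approximations for networks of reliable servers were established by Horv\'ath \cite{Ho92} and by Chen and Mandelbaum \cite{CM}. A textbook account is given by Chen and Yao \cite{CY}, and a version for multi-scale heavy traffic by Chen, Dai and Guang \cite{CDG}.

Bashtova and Lenena \cite{BL} considered networks with regenerative input whose servers may break down at any time. Their proof rests on four results: the optimal strong approximations of cumulative processes \cite{BS} and of renewal processes \cite{CHS}, a composition lemma \cite[Lemma 6.21]{CY}, and the strong approximation theorem for reliable networks \cite[Theorem 7.19]{CY}. The last of these is applied to an auxiliary network in which repairs are counted as service. There the environment of a station stops when the station is empty, and the comparison with the original network is not carried out.

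In this note we prove their theorem without these four results and without an auxiliary network. Service and routing at a station are kept together as one regenerative process. The input and the working time of a server are regenerative too, so a single lemma covers every source of randomness. Since the permitted error exceeds $t^{1/4}$, this lemma follows in a few lines from Einmahl's theorem on i.i.d.\ sums, which is only the starting point of the construction in \cite{BS}. Every random time in the proof is then removed by the same crude bound on Brownian increments. Breakdowns of an idle server are handled by replacing the regulator with a running maximum, which avoids a separate analysis of the nonbottleneck queues.

Several ideas are borrowed. The scheme of using the Lipschitz property of reflection twice, for the fluid and for the Brownian approximation, is that of \cite{CM,CY}. The splitting of time into busy, idle and repair time is as in \cite{CW}. Lemma \ref{clock} is a weak form of the increment theorem of Cs\"org\H{o} and R\'ev\'esz \cite{CR}, Lemma \ref{regen} follows Horv\'ath's treatment of stopped sums \cite{Ho84}, and Lemma \ref{lip} goes back to \cite{HR}. All three are proved below. We have not seen the running maximum argument elsewhere.

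\begin{definition}
A process $\zeta$ admits an $r$-strong approximation by a process $\overline\zeta$ if the two can be realized on one probability space so that
$$\sup_{0\le s\le t}\|\zeta(s)-\overline\zeta(s)\|=o(t^{1/r})\quad\text{a.s. as }t\to\infty.$$
\end{definition}

\section{System description}

\subsection{The network and its environment}

Vectors are rows, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$.

\begin{definition}
A c\`adl\`ag vector-valued process $F$ with $F(0)=0$ is called regenerative if there are random times $0=\theta_0<\theta_1<\dots$, with periods $\tau_i=\theta_i-\theta_{i-1}$, such that the cycles
$$\big(\tau_i,\ \{F(\theta_{i-1}+t)-F(\theta_{i-1}),\ 0\le t\le\tau_i\}\big),\qquad i\ge1,$$
are independent and identically distributed.
\end{definition}

The network consists of $K$ single server stations with unlimited waiting rooms and is initially empty. External arrivals are counted by a $K$-dimensional regenerative process $A$ with nondecreasing, possibly dependent, coordinates. If $\tau_1$ and $A(\tau_1)$ have finite second moments, then by Smith \cite{Sm} the intensity $\lambda=\lim A(t)/t$ and the asymptotic covariance matrix $V=\lim\Var A(t)/t$ are
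\begin{equation}\label{smith}
\lambda=\frac{\E A(\tau_1)}{\E\tau_1},\qquad V=\frac{\Var(A(\tau_1)-\lambda\tau_1)}{\E\tau_1}.
\end{equation}

Station $j$ is described by four i.i.d.\ sequences indexed by $i\ge1$. The service times $\eta_j^i>0$ have mean $1/\mu_j$ and variance $\sigma_j^2$. The routing vector $\phi_j^i$ equals $e_k$ if the $i$th served customer moves to station $k$, which has probability $p_{jk}$, and equals $0$ if the customer leaves. The server passes through alternating ON and OFF periods $u_j^1,v_j^1,u_j^2,v_j^2,\dots$, whether or not customers are present. Here $u_j^i>0$ has mean $a_j$ and variance $s_j^2$, and $v_j^i\ge0$ has mean $b_j$ and variance $d_j^2$. An interrupted service is resumed after the repair. All these sequences and the input are mutually independent, and the matrix $P=(p_{jk})$ has spectral radius less than one. Put
$$R=I-P,\qquad R_j=e_jR,\qquad \alpha_j=\frac{a_j}{a_j+b_j},\qquad m=(\alpha_1\mu_1,\dots,\alpha_K\mu_K).$$

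Let $C_j(t)$ be the time in $[0,t]$ during which server $j$ is ON, and let
$$L_j(t)=\sum_{i:\ \eta_j^1+\dots+\eta_j^i\le t}(\phi_j^i-e_j).$$
The vector $Q$ of queue lengths and the busy times $B_j$ satisfy
\begin{equation}\label{dyn}
Q(t)=A(t)+\sum_{j=1}^KL_j(B_j(t)),\qquad B_j(t)=\int_0^t\mathbf 1\{Q_j(s)>0\}\,dC_j(s).
\end{equation}

The traffic equation is
\begin{equation}\label{traffic}
\gamma=\lambda+(\gamma\wedge m)P,
\end{equation}
with the minimum taken coordinatewise. It has a unique solution $\gamma\in\mathbb R_+^K$, because $P^n\to0$ makes some iterate of the right-hand side a contraction. The traffic coefficients are $\rho_j=\gamma_j/m_j$, and we write $\beta_j=\rho_j\wedge1$, so that $\gamma_j\wedge m_j=m_j\beta_j$. Station $j$ is a bottleneck if $\rho_j\ge1$ and a nonbottleneck otherwise.

\subsection{Reflection in the orthant}

\begin{definition}
A pair $(z,y)$ is a reflection of a locally bounded path $x:[0,\infty)\to\mathbb R^K$ if $z=x+yR$ takes values in $\mathbb R_+^K$ and each $y_j$ is continuous, nondecreasing, zero at time $0$, and constant on every interval on which $z_j>0$.
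\end{definition}

Every continuous path starting in $\mathbb R_+^K$ has a unique reflection; see \cite{HR} or \cite[Chapter 7]{CY}. Let $W$ be a Brownian motion with drift $\nu$ and covariance matrix $\Gamma$. The first component $Z$ of its reflection is the reflected Brownian motion with drift $\nu$, covariance matrix $\Gamma$ and reflection matrix $R$. Our Brownian motions start at $0$ and may be degenerate.

\section{Main result}

\begin{theorem}[Bashtova and Lenena]\label{main}
Let $p>2$, and let $\tau_1$, $\|A(\tau_1)\|$ and $\eta_j^1,u_j^1,v_j^1$, $j=1,\dots,K$, have finite moments of order $p$. Let $p'=p$ if $p<4$, and let $p'$ be any number in $(0,4)$ if $p\ge4$. Then $Q$ admits a $p'$-strong approximation by the reflected Brownian motion on $\mathbb R_+^K$ with drift $\nu=\lambda-m(I-P)$, reflection matrix $I-P$ and covariance matrix
\begin{align*}
\Gamma_{kl}=V_{kl}+\sum_{j=1}^K\Big[&(\gamma_j\wedge\alpha_j\mu_j)\,p_{jk}(\delta_{kl}-p_{jl})\\
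&+(\sigma_j^2\mu_j^3\alpha_j+\mu_j^2D_j)(\rho_j\wedge1)(p_{jk}-\delta_{jk})(p_{jl}-\delta_{jl})\Big],
\end{align*}
where $D_j=(a_j^2d_j^2+b_j^2s_j^2)/(a_j+b_j)^3$.
\end{theorem}

The condition $p>2$ and the $p$th moments of $u_j^1,v_j^1$ are implicit in \cite{BL}: they are hypotheses of \cite[Theorem 1]{BS}, which is applied there to $C_j$. Remark \ref{need} shows that the theorem is false if these periods have only finite variances.

We use the following strong invariance principle of Einmahl \cite{E87,E89}; see also the survey \cite{Za}.

\begin{quote}
(E) \emph{Let $\xi_1,\xi_2,\dots$ be centered i.i.d.\ random vectors with $\E\|\xi_1\|^r<\infty$, where $2<r<4$. On an extension of the probability space there is a driftless Brownian motion $w$ with covariance matrix $\Var\xi_1$ such that $\xi_1+\dots+\xi_n-w(n)=o(n^{1/r})$ a.s.}
\end{quote}

It suffices to obtain an $r$-strong approximation for each $r\le p$ with $2<r<4$. Fix such an $r$ and a number $q$ with
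$$1/2<q<2/r.$$
We write $f\approx g$ if $f(t)-g(t)=o(t^{1/r})$ as $t\to\infty$. A \emph{clock of rate} $c\ge0$ is a nonnegative function $T$, not necessarily monotone, with $T(t)=ct+O(t^q)$. All our functions are locally bounded. Hence a bound $O(t^q)$ or $o(t^{1/r})$ for $f(t)$ also holds for $\sup_{s\le t}\|f(s)\|$, and for $f(T(t))$ whenever $0\le T(t)=O(t)$.

\begin{lemma}\label{clock}
Almost every path of a driftless Brownian motion $w$ satisfies $w(t)=O(t^q)$, and $w(T(t))\approx w(ct)$ for every $c\ge0$ and every clock $T$ of rate $c$.
\end{lemma}

\begin{proof}
The first claim follows from the law of the iterated logarithm. Take $\kappa\in(q/2,1/r)$. By the reflection principle, the probability that $w$ oscillates by more than $n^\kappa$ on one of the intervals $[(k-1)n^q,kn^q]$, $1\le k\le n$, is $O(n\exp(-\varepsilon n^{2\kappa-q}))$ for some $\varepsilon>0$. So a.s.\ this happens for only finitely many $n$. For large $t$ and $n=\lceil t\rceil$, a bounded number of these intervals cover the segment between $ct$ and $T(t)$. Thus $w(T(t))-w(ct)=O(t^\kappa)$.
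\end{proof}

The exceptional null set does not involve $T$, so a clock may depend on $w$ in any way.

\begin{lemma}\label{regen}
Let $F$ be a regenerative process for which $\tau_1$ and $\sup_{t\le\tau_1}\|F(t)\|$ have finite moments of order $r$. Put $f=\E F(\tau_1)/\E\tau_1$ and $\widehat F(t)=F(t)-ft$. On an extension of the probability space there is a driftless Brownian motion $w$ with covariance matrix $\Var\widehat F(\tau_1)/\E\tau_1$ such that $\widehat F\approx w$ a.s.
\end{lemma}

\begin{proof}
The sequence $\widehat F(\theta_n)$ is a centered random walk. After a linear change of time, (E) gives a Brownian motion $w$ with the stated covariance such that $\widehat F(\theta_n)=w(n\E\tau_1)+o(n^{1/r})$. By the Borel--Cantelli lemma, $\tau_n$ and the oscillation of $\widehat F$ on $[\theta_{n-1},\theta_n]$ are $o(n^{1/r})$. By the law of the iterated logarithm, $\theta_n=n\E\tau_1+O(n^q)$. Hence, if $N(t)=\max\{n:\theta_n\le t\}$, then $N(t)\E\tau_1$ is a clock of rate $1$, and Lemma \ref{clock} yields
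\[\widehat F(t)\approx\widehat F(\theta_{N(t)})\approx w(N(t)\E\tau_1)\approx w(t).\qedhere\]
\end{proof}

\begin{lemma}\label{lip}
There is a constant $M$, depending only on $P$, such that any reflections $(z,y)$ of $x$ and $(z',y')$ of $x'$ satisfy
$$\|y(t)-y'(t)\|+\|z(t)-z'(t)\|\le M\sup_{s\le t}\|x(s)-x'(s)\|,\qquad t\ge0.$$
\end{lemma}

\begin{proof}
Let $\Delta_j$ and $\varepsilon_j$ be the suprema of $|y_j-y_j'|$ and $|x_j-x_j'|$ over $[0,t]$, and put $h=\varepsilon+\Delta P$. On any subinterval where $y_j-y_j'>h_j$ we have $z_j>z_j'\ge0$, so $y_j$ is constant and $y_j-y_j'$ does not increase. Being continuous and initially zero, $y_j-y_j'$ therefore never exceeds $h_j$ on $[0,t]$. By symmetry, $\Delta\le\varepsilon+\Delta P$ coordinatewise, and iteration gives $\Delta\le\varepsilon\sum_{n\ge0}P^n$. Finally, $z-z'=x-x'+(y-y')R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
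The processes $A$, $L_j$, $C_j$ are regenerative with periods $\tau_i$, $\eta_j^i$, $u_j^i+v_j^i$. Over the first period their norms are at most $\|A(\tau_1)\|$, $2$, $u_j^1$, so Lemma \ref{regen} applies to each of them. Its parameters are listed below, where we use \eqref{smith} and write $\Phi_j=\Var\phi_j^1=(p_{jk}(\delta_{kl}-p_{jl}))_{k,l}$.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
F&f&\text{increment of $\widehat F$ over a period}&\text{covariance of }w\\ \hline
A&\lambda&A(\tau_1)-\lambda\tau_1&V\\
L_j&-\mu_jR_j&(\phi_j^1-e_jP)+(\mu_j\eta_j^1-1)R_j&\mu_j\Phi_j+\sigma_j^2\mu_j^3R_j^\top R_j\\
C_j&\alpha_j&(b_ju_j^1-a_jv_j^1)/(a_j+b_j)&D_j
\end{array}
$$
These $2K+1$ processes are independent, so we may build the network on the product of the spaces given by the lemma. We obtain independent Brownian motions $w^A\approx\widehat A$, $w_j^L\approx\widehat L_j$, $w_j^C\approx\widehat C_j$. Define
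$$W(t)=\nu t+w^A(t)+\sum_{j=1}^K\Big[w_j^L(\alpha_j\beta_jt)-\mu_j\sqrt{\beta_j}\,w_j^C(t)R_j\Big].$$
This is a Brownian motion with drift $\nu$ and covariance matrix
$$V+\sum_{j=1}^K\Big[m_j\beta_j\Phi_j+(\sigma_j^2\mu_j^3\alpha_j+\mu_j^2D_j)\beta_jR_j^\top R_j\Big]=\Gamma.$$
Let $Z$ be the corresponding reflected Brownian motion. We show that $Q\approx Z$, arguing path by path outside a null set.

\smallskip
\emph{Step 1: busy times are clocks.}
The unused capacity $Y_j=\mu_j(C_j-B_j)$ is continuous, nondecreasing, zero at time $0$, and constant while $Q_j>0$. Substitute $L_j(B_j)=\widehat L_j(B_j)-\mu_jB_jR_j$ and $\mu_jB_j(t)=m_jt+\mu_j\widehat C_j(t)-Y_j(t)$ into \eqref{dyn}. This gives $Q=X+YR$, where
\begin{equation}\label{X}
X(t)=\nu t+\widehat A(t)+\sum_{j=1}^K\Big[\widehat L_j(B_j(t))-\mu_j\widehat C_j(t)R_j\Big].
\end{equation}
Thus $(Q,Y)$ is a reflection of $X$. Since $0\le B_j(t)\le t$, Lemma \ref{clock} gives $X(t)=\nu t+O(t^q)$.

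Put $c=(m-\gamma)^+$, that is, $c_j=m_j(1-\beta_j)$. Subtracting $\gamma\wedge m$ from both sides of \eqref{traffic}, we get $(\gamma-m)^+=\nu+cR$. Hence $((\gamma-m)^+t,\,ct)$ is a reflection of $\nu t$. By Lemma \ref{lip}, $Y_j$ is a clock of rate $c_j$, and so $B_j=C_j-Y_j/\mu_j$ is a clock of rate $\alpha_j\beta_j$. Now Lemma \ref{clock} shows that $\widehat L_j(B_j(t))\approx w_j^L(B_j(t))\approx w_j^L(\alpha_j\beta_jt)$. Comparing \eqref{X} with the definition of $W$, we find
\begin{equation}\label{almost}
Q\approx W+(Y+g)R,\qquad\text{where }g_j=-\mu_j\big(1-\sqrt{\beta_j}\big)w_j^C.
\end{equation}

\emph{Step 2: the regulator absorbs $g$.}
At a bottleneck $g_j=0$, and we put $Y_j^*=Y_j$. At a nonbottleneck $c_j>0$, the function $T=Y_j/c_j$ is a clock of rate $1$, and we put
$$Y_j^*(t)=\max_{0\le s\le T(t)}\big(c_js+g_j(s)\big).$$
If the maximum is attained at $s=U(t)$, then
$$Y_j+g_j(T)\ \le\ Y_j^*=c_jU+g_j(U)\ \le\ Y_j+g_j(U).$$
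In particular $0\le c_j(T-U)\le g_j(U)-g_j(T)=O(t^q)$, so $U$ is also a clock of rate $1$. By Lemma \ref{clock}, $g_j(T)\approx g_j\approx g_j(U)$, and the two bounds give $Y_j^*\approx Y_j+g_j$.

In both cases $Y_j^*$ is obtained from $Y_j$ by applying a continuous nondecreasing function which vanishes at $0$. So it is constant whenever $Y_j$ is, and $(Q,Y^*)$ is a reflection of $Q-Y^*R$. But $Q-Y^*R\approx W$ by \eqref{almost}, and Lemma \ref{lip} gives $Q\approx Z$.
\end{proof}

\begin{remark}
Under the same hypotheses, the theorem also holds for the auxiliary network of \cite{BL}, and there Step 2 is not needed. In that network $B_j=C_j(T_j)$, where $T_j(t)$ is the time in $[0,t]$ during which $Q_j>0$. Take $Y_j(t)=m_j(t-T_j(t))$. Then \eqref{X} holds with $\widehat C_j(T_j(t))$ in place of $\widehat C_j(t)$. As in Step 1, $T_j$ and $B_j$ are clocks of rates $\beta_j$ and $\alpha_j\beta_j$. Thus $X\approx W$ once $\sqrt{\beta_j}\,w_j^C(t)$ is replaced by $w_j^C(\beta_jt)$ in the definition of $W$. This does not change the law of $W$, and Lemma \ref{lip} applies.
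\end{remark}

\begin{remark}\label{need}
The proof uses only moments of order $r$, and for the ON and OFF periods these cannot be dropped. Let $K=1$, $P=0$, $A(t)=\lfloor t\rfloor$, $\eta_1^i=1$ and $0<\alpha_1<1$, so that the queue is nonempty from some time on. Suppose that $u_1^1$ and $v_1^1$ have finite variances, but one of them has an infinite moment of order $r\in(2,4)$. By the Borel--Cantelli lemma and the law of large numbers, there are a.s.\ arbitrarily large $t$ such that the server keeps its state throughout $[t,t+t^{1/r}]$. Over such an interval the increment of $Q$ is $O(1)$ or $t^{1/r}+O(1)$. On the other hand, $Z$ has drift $1-\alpha_1>0$, so its regulator is eventually constant, and by Lemma \ref{clock} its increment is $(1-\alpha_1+o(1))t^{1/r}$. Hence $Q\approx Z$ fails under every coupling.
\end{remark}

\end{document}
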